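# DP-PEAKS: Sharp and Adaptive Mode Estimation under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the modes of a multivariate density can be located under differential privacy. The best existing guarantees require δ > 0, known smoothness β > 2 and a nonsingular Hessian at each mode, and they exceed the known lower bound by logarithmic factors. We remove all of these restrictions. For every Hölder exponent β > 0 and every polynomial order γ at which the density falls away from a mode, we determine the minimax error up to constants, both in mean square and at a prescribed confidence level. The mean squared rate is attained with δ = 0. Its privacy term never contains a logarithm, and its sampling term contains one exactly when γ > β. We also give a purely private algorithm that knows neither β nor γ. It replaces the confidence parameter log(1/α) by log(1/α) + log log(nε), and loses a logarithm in mean square. We prove that both losses are unavoidable for nondegenerate modes and for broad classes of degenerate ones.

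## 1 Introduction

The local maxima of a density mark the subpopulations in a data set, and they underlie mean-shift clustering and modal regression. Each of them is determined by the small fraction of records that lie nearby. This makes modes costly to release under differential privacy (DP), and it is natural to ask exactly how costly.

Anonymous (2026) introduced DP-GRAMS, a noisy mean-shift algorithm. Their main result, Theorem 4.4, concerns a density on $\mathbb R^d$ with three derivatives near each of its nondegenerate modes $\mu_j$. It states that, with probability at least $1-1/n$, each mode has an estimate with

$$\mathbb E\big[\|\hat\mu_j-\mu_j\|^2\mid\mathcal X\big]\lesssim\Big(\frac{\log n}{n}\Big)^{\frac4{d+6}}+\Big(\frac{\operatorname{polylog}(n,\delta)}{n^2\varepsilon^2}\Big)^{\frac2{d+3}}.\tag{1}$$

The strongest result we know is due to Bhattacharjee and Auddy (2026). They extend (1) to known smoothness $\beta>2$, with exponents $2(\beta-1)/(d+2\beta)$ and $(\beta-1)/(d+\beta)$. They also prove a lower bound with these exponents and no logarithms, for $\delta=o(1/n)$.

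We close this gap and solve the problem without a Hessian condition. We assume only that, near a mode $\mu$, the density is $\beta$-Hölder and satisfies $p(\mu)-p(x)\ge\lambda\|x-\mu\|^\gamma$. For all $0\le\delta\le\varepsilon\le1$, the minimax mean squared error (MSE) then has order

$$\Big(\frac{1+\mathbf 1\{\gamma>\beta\}\log(n\varepsilon)}{n}\Big)^{\frac{2\kappa}{d+2\beta}}+\Big(\frac1{n\varepsilon}\Big)^{\frac{2\kappa}{d+\beta}},\qquad
\kappa=\begin{cases}\beta-1,&\gamma<\min(\beta,4),\\[2pt] \dfrac{\beta-1}{\gamma-1},&4\le\gamma<\beta,\\[6pt] \beta/\gamma,&\gamma\ge\beta.\end{cases}\tag{2}$$

The two earlier papers treat $\gamma=2<\beta$. In the setting of (1), we replace $\operatorname{polylog}(n,\delta)$ by $1$, take $\delta=0$, and show that the resulting bound is optimal. We then determine the cost of not knowing $\beta$ and $\gamma$.

Our algorithm, DP-PEAKS (Differentially Private Peak Search), perturbs local statistics of which each record affects only a bounded number. All modes are found from this one release, so there is no composition over iterations. When $\gamma>\beta$, we maximize over cells before adding noise, which keeps logarithms out of the privacy term. The adaptive version uses a test that is strict near a preliminary estimate of the mode and lenient far from it.

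The work draws on several lines of research.

- **Non-private mode estimation.** Tsybakov (1990) found the minimax rate for nondegenerate modes. Klemelä (2005) showed that adaptation has a logarithmic cost there. Arias-Castro et al. (2022) treat densities lying between two power functions of the same order, which gives the sampling rate of our case $\gamma=\beta$. We use their device of a union bound graded by distance from the mode.
- **Private estimation and optimization.** Perturbing histogram or series coefficients goes back at least to Wasserman and Zhou (2010). Pacchiano et al. (2021) privatize a nearest-neighbor estimate of one mode. Asi et al. (2021) adapt to growth conditions in private convex optimization.
- **Private adaptation.** Our bandwidth rule is a form of the method of Lepski (1990), which Lalanne and Gadat (2024) privatize for density estimation. Cai et al. (2025) establish logarithmic adaptation costs for private pointwise density estimation. Neither paper concerns the location of modes.

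**Organization.** Section 2 collects the tools and Section 3 describes the algorithms. Section 4 states the results, Section 5 gives examples, and Section 6 lists what remains open. The supplement contains all proofs.

## 2 Background

The data $\mathcal X=(X_1,\dots,X_n)$ are i.i.d. with density $p$ on $\mathbb R^d$, and $B(x,r)$ is the closed Euclidean ball. Throughout, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon$, and

$$N=n\varepsilon,\qquad \Lambda=\log(e\varepsilon/\delta)\in[1,\infty].$$

### 2.1 Wavelet Density Estimation

Fix an integer $m\ge2$. Tensor products of Daubechies wavelets provide a scaling function $\phi$ and a set $\Psi$ of $2^d-1$ wavelets with the following properties (Daubechies, 1992; Härdle et al., 1998). They are $C^1$, supported in a ball $B(0,S)$, and bounded together with their gradients by some $A\ge1$. The kernel $K(x,y)=\sum_{z\in\mathbb Z^d}\phi(x-z)\phi(y-z)$ reproduces polynomials of degree less than $m$. Each $\psi\in\Psi$ is orthogonal to those polynomials.

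For a dyadic bandwidth $h=2^{-j}$, put

$$Y^f_{h,z}=\sum_{i=1}^nf(X_i/h-z),\qquad \hat p_h(x)=\frac1{nh^d}\sum_zY^\phi_{h,z}\,\phi(x/h-z).$$

The multiresolution identity reads

$$\hat p_{h/2}(x)-\hat p_h(x)=\frac1{nh^d}\sum_z\sum_{\psi\in\Psi}Y^\psi_{h,z}\,\psi(x/h-z).\tag{3}$$

### 2.2 Differential Privacy

**Definition 2.1.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr(M(\mathcal X)\in E)\le e^\varepsilon\Pr(M(\mathcal X')\in E)+\delta$ for every event $E$ whenever $\mathcal X'$ is obtained from $\mathcal X$ by replacing one record. If $\delta=0$, it is called $\varepsilon$-DP, or purely private.

The sensitivity of a statistic is its largest change under such a replacement. Besides composition and post-processing, we use three mechanisms, each of which is $(\Delta/b)$-DP (Dwork and Roth, 2014, Chapter 3).

- **Laplace mechanism.** Add independent $\mathrm{Lap}(b)$ variables to a vector of $\ell_1$-sensitivity $\Delta$.
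- **Exponential mechanism** (McSherry and Talwar, 2007). Given $J$ scores $F_i$ of sensitivity $\Delta$, choose $i$ with probability proportional to $e^{F_i/(2b)}$. With probability at least $1-e^{-v}$, the chosen score is within $2b(v+\log J)$ of the largest.
- **AboveThreshold.** Given statistics $T_1,T_2,\dots$ of sensitivity $\Delta$ and a threshold $\tau$, draw independent $\nu\sim\mathrm{Lap}(2b)$ and $\nu_i\sim\mathrm{Lap}(4b)$. Halt at the first $i$ with $T_i+\nu_i\ge\tau+\nu$, and report it.

Following Geng et al. (2020), we also use $\mathrm{Lap}_\Lambda(b)$, the law $\mathrm{Lap}(b)$ conditioned on $[-b\Lambda,b\Lambda]$. It equals $\mathrm{Lap}(b)$ when $\delta=0$, and it satisfies $\Pr(|\xi|>b(v\wedge\Lambda))\le e^{-v}$.

## 3 DP-PEAKS Algorithm

Set

$$\Delta=7A^2(4S+2)^{2d},\qquad b=6\Delta/\varepsilon,\qquad\mathcal G=N^{-1}\mathbb Z^d\cap B(0,N).$$

Ties between grid points are broken lexicographically.

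> **Algorithm 1: DP-PEAKS**
>
> **Input:** data, dyadic bandwidth $h$, merging radius $s$, and optionally a pooling width $g\ge h$.
>
> 1. Draw independent $\xi_z\sim\mathrm{Lap}_\Lambda(b)$ for the finitely many $z\in\mathbb Z^d$ needed below.
> 2. Without pooling, set $\tilde p(x)=(nh^d)^{-1}\sum_z(Y^\phi_{h,z}+\xi_z)\phi(x/h-z)$ on $B(0,N)$.
> 3. With pooling, let $I_z=\mathcal G\cap(gz+[0,g)^d)$ and set $\tilde p(x)=\max_{I_z}\hat p_h+\xi_z/(nh^d)$ for $x\in I_z$.
>
> **Output:** the set $\hat{\mathcal M}$ of points $x\in\mathcal G$ that are the maximizer of $\tilde p$ over $\mathcal G\cap B(x,s)$.

**Bandwidth Selection.** To choose $h$ near a point $x_0$, we look for the finest scale with a significant wavelet coefficient. The significance level depends on the distance to an anchor $y$. Define

$$w_h(x,y)=\log\big(e+\|x-y\|/h\big),$$

and fix $\theta_d$ so that $\sum_z e^{-\theta_dw_h(hz,y)}\le2^{-d-3}$ for all $h$ and $y$. For a level $u\ge1$, put

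$$u_{h,z}=u+\theta_dw_h(hz,y),\qquad V_{h,z}=\#\{i:X_i\in B(hz,Sh)\}+u_{h,z}+nh^d.$$

With $Z_h=\{z:\|hz-x_0\|\le s/4+Sh\}$, the test statistic is

$$T_h=\max_{z\in Z_h,\ \psi\in\Psi}\Big\{|Y^\psi_{h,z}|-9A\sqrt{u_{h,z}V_{h,z}}\Big\}.$$

> **Algorithm 2: Bandwidth$(x_0,y,u,v)$**
>
> 1. Let $\mathcal H$ be the set of dyadic bandwidths in $[N^{-1/d},s/(8S)]$.
> 2. Run AboveThreshold with threshold $7bv$ on $(T_h)_{h\in\mathcal H}$, in increasing order of $h$.
>
> **Output:** $h/2$ if it halts at $h$, and $\max\mathcal H$ if it never halts.

**Graded Cells.** Let $W=(\log N)^m$ and $U=B(x_0,s/4)$. Given $y_0\in\mathcal G\cap U$, we partition $\mathcal G\cap U$ into cells that grow with the distance from $y_0$, like the exponential grids of Har-Peled and Mazumdar (2004). Split $\mathbb R$ into $\{0\}$ and the sets $\pm[(1+1/W)^l,(1+1/W)^{l+1})$, $l\in\mathbb Z$. Two points $x,x'$ share a cell if each coordinate of $x-y_0$ lies in the same piece as that of $x'-y_0$.

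Nonzero coordinate differences have absolute value in $[1/N,1]$, so there are at most $(CW\log N)^d$ cells. Points in the same cell satisfy

$$\|x-x'\|\le\|x-y_0\|/W.\tag{4}$$

> **Algorithm 3: DP-PEAKS-A (adaptive version)**
>
> **Input:** data, confidence parameter $t$, merging radius $s$.
>
> Put $v=t+2\log\log N$ and $u=v+\log N$. Split the data into three blocks of size $\lfloor n/3\rfloor$, and use this size in place of $n$ in all statistics. All Laplace noise is untruncated.
>
> 1. **Initialize (block 1).** Run Algorithm 1 without pooling, with the largest dyadic $h_0\le N^{-1/(4d)}$. Call the output $\mathcal I$.
> 2. **Localize (block 2).** For each $x_0\in\mathcal I$, let $\hat h=\text{Bandwidth}(x_0,x_0,u,v)$ and $F=n\hat h^d\hat p_{\hat h}$. Choose $y_0\in\mathcal G\cap U$ by the exponential mechanism with score $F$. Then choose a graded cell around $y_0$ by the exponential mechanism with score $\max_{\text{cell}}F$. Let $y$ be the first point of that cell.
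> 3. **Refine (block 3).** For each $x_0\in\mathcal I$, let $\hat h'=\text{Bandwidth}(x_0,y,v,v)$. Form $\tilde p$ on $U$ as in step 2 of Algorithm 1, with bandwidth $\hat h'$ and $z\in Z_{\hat h'}$. Maximize it over $\mathcal G\cap U\cap B(y,W\hat h')$.
>
> **Output:** the set $\hat{\mathcal M}$ of these maximizers.

## 4 Theory

Let $\ell=\lceil\beta\rceil-1$. The $\beta$-Hölder norm of a function is the largest supremum of its partial derivatives of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of those of order $\ell$. Fix $L,\lambda>0$ and $\rho\in(0,1]$.

**Assumption 1 (Local smoothness).** The $\beta$-Hölder norm of $p$ on $B(\mu,\rho)$ is at most $L$, where $1/m\le\beta\le m$.

**Assumption 2 (Growth).** For all $x\in B(\mu,\rho)$, we have $p(\mu)-p(x)\ge\lambda\|x-\mu\|^\gamma$.

**Assumption 3 (Merging radius).** The radius satisfies $1/\log N\le s\le\rho/4$.

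Since $m$ is arbitrary, every $\beta>0$ is covered. Under Assumptions 1 and 2 we call $\mu$ a *$(\beta,\gamma)$-mode* of $p$. Nothing is required outside $B(\mu,\rho)$. Smoothness gives $p(\mu)-p(x)\le C\|x-\mu\|^{\beta\wedge2}$, so we always take $\gamma\ge\beta\wedge2$. The choice $s=1/\log N$ requires no knowledge of $\rho$.

Let $\mathcal P(\beta,\gamma)$ be the set of pairs $(p,\mu)$ in which $\mu$ is a $(\beta,\gamma)$-mode of $p$ and $\|\mu\|\le N/2$. An *estimator* is a random finite set $\hat{\mathcal M}$ whose points are more than $s/2$ apart. Its error at $\mu$ is

$$D(\mu)=\operatorname{dist}(\mu,\hat{\mathcal M}).$$

The separation requirement prevents an estimator from succeeding by listing many nearby guesses. Algorithms 1 and 3 satisfy it by construction.

Constants $c,C$ depend only on $d,m,\beta,\gamma,L,\lambda,\rho$ and the wavelets. All statements are for $N$ larger than a constant of the same kind.

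### 4.1 Privacy and Utility Guarantees

We begin with sensitivity, which is bounded for arbitrary data.

**Lemma 1 (Sensitivity).** *The vectors $(Y^\phi_{h,z})_z$ and $(nh^d\max_{I_z}\hat p_h)_z$ have $\ell_1$-sensitivity at most $\Delta$. The statistic $T_h$ and the maximum of $nh^d\hat p_h$ over any fixed set have sensitivity at most $\Delta$.*

**Theorem 4.1 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-DP, including when $\delta=0$. Algorithm 3 is $\varepsilon$-DP.*

The next lemma explains the first case of (2), and why $\kappa$ jumps at $\gamma=\min(\beta,4)$ when $\beta>2$.

**Lemma 2 (Forced curvature).** *If $\gamma<\min(\beta,4)$, then every $(\beta,\gamma)$-mode satisfies $p(\mu)-p(x)\ge c\|x-\mu\|^2$ on $B(\mu,\rho)$.*

Accordingly, set $\gamma_*=2$ if $\gamma<\min(\beta,4)$ and $\gamma_*=\gamma$ otherwise. Then $\kappa=(\beta-1)/(\gamma_*-1)$ whenever $\gamma<\beta$. Define

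$$H(u,v)=\Big(\frac un\Big)^{\frac1{d+2\beta}}+\Big(\frac vN\Big)^{\frac1{d+\beta}},\qquad \bar t=t+\mathbf 1\{\gamma>\beta\}\log N,\qquad R_{\beta,\gamma}(t)=H(\bar t,\,t\wedge\Lambda)^\kappa.$$

The rate (2) has the order of $R_{\beta,\gamma}(1)^2$.

**Theorem 4.2 (Upper bound).** *Let $1\le t\le2\sqrt n$ and $1\le v\le2\sqrt N$. Run Algorithm 1 with the largest dyadic $h\le H(\bar t,v\wedge\Lambda)$. Use no pooling if $\gamma\le\beta$, and pooling width $g=h^{\beta/\gamma}$ if $\gamma>\beta$. For every $(p,\mu)\in\mathcal P(\beta,\gamma)$, we have $\mathbb E D(\mu)^2\le Ch^{2\kappa}$. Moreover, with probability at least $1-e^{-t}$ over the data,*

$$\Pr\big(D(\mu)>Ch^\kappa\mid\mathcal X\big)\le e^{-v}\qquad\text{and}\qquad\mathbb E\big[D(\mu)^2\mid\mathcal X\big]\le Ch^{2\kappa}.$$

Taking both parameters equal to $1$ gives the MSE in (2). Taking both equal to $t+1$ gives $\Pr(D(\mu)>CR_{\beta,\gamma}(t))\le e^{-t}$. The next result matches both bounds. In all lower bounds we assume $L\ge L_0$ and $\lambda\le\lambda_0$, for constants depending on $d,m,\gamma$. Some such condition is needed for the class to be nonempty.

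**Theorem 4.3 (Lower bound).** *For every $(\varepsilon,\delta)$-DP estimator and every $2\le t\le\sqrt N$, there is $(p,\mu)\in\mathcal P(\beta,\gamma)$ with*

$$\Pr\big(D(\mu)>cR_{\beta,\gamma}(t)\big)>e^{-t}.$$

*Consequently the minimax MSE has order (2), and the minimax error at confidence $1-e^{-t}$ has order $R_{\beta,\gamma}(t)$.*

For $\gamma=2<\beta$ and $\delta=o(1/n)$, the MSE lower bound is that of Bhattacharjee and Auddy (2026). Theorems 4.2 and 4.3 show that a positive $\delta\le\varepsilon$ never improves the order of the MSE. It can help only at failure probabilities below about $\delta/\varepsilon$.

### 4.2 Recovering All Modes

We now return to the criterion used in (1).

**Corollary 4.4 (Global recovery).** *Let $\gamma\le\beta$, and suppose $(p,\mu_j)\in\mathcal P(\beta,\gamma)$ for $j=1,\dots,k$, where $k\le n$. Tune Algorithm 1 as in Theorem 4.2 with $\delta=0$, $t=2\log n$ and $v=1$. With probability at least $1-1/n$, for all $j$,*

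$$\mathbb E\big[D(\mu_j)^2\mid\mathcal X\big]\le C\Big(\frac{\log n}n\Big)^{\frac{2\kappa}{d+2\beta}}+C\Big(\frac1{n^2\varepsilon^2}\Big)^{\frac\kappa{d+\beta}}.$$

*No $(\varepsilon,\delta)$-DP estimator satisfies such a guarantee uniformly over $\mathcal P(\beta,\gamma)$ with a bound of smaller order.*

The assumptions behind (1) give three bounded derivatives and $\nabla^2\log p\preceq-\alpha_jI/2$ near $\mu_j$, with $\alpha_j>0$. Hence $p(x)\le p(\mu_j)e^{-\alpha_j\|x-\mu_j\|^2/4}$ there, and each $\mu_j$ is a $(3,2)$-mode. Since $\kappa=2$ in this case, Corollary 4.4 is (1) with pure privacy and without the polylogarithm.

Local assumptions cannot rule out further output points elsewhere. Under a mild global condition, a threshold removes them.

**Proposition 4.5 (Number of modes).** *Fix $s\le\rho/4$, $\tau>0$ and a uniformly continuous density $p$. Suppose that its local maxima of height at least $\tau/2$, strict or not, are exactly $\mu_1,\dots,\mu_k$. Suppose each is a $(\beta,\gamma)$-mode of height at least $2\tau$. Run Algorithm 1 as in Theorem 4.2 or as in step 1 of Algorithm 3, and discard output points with $\tilde p<\tau$. With probability tending to one as $N\to\infty$, exactly $k$ points remain, namely the output point nearest to each $\mu_j$.*

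### 4.3 Adaptation

Algorithm 3 uses none of $\beta,\gamma,L,\lambda$. Write $R^0_{\beta,\gamma}$ for the rate at $\delta=0$.

**Theorem 4.6 (Adaptive upper bound).** *Let $2\le t\le\sqrt N$. For every $\beta\in[1/m,m]$, every $\gamma$ and every $(p,\mu)\in\mathcal P(\beta,\gamma)$, Algorithm 3 satisfies*

$$\Pr\big(D(\mu)>CR^0_{\beta,\gamma}(t+\log\log N)\big)\le e^{-t}.$$

*With $t=4\log N$, it satisfies $\mathbb E D(\mu)^2\le CR^0_{\beta,\gamma}(\log N)^2$.*

If the modes of one density have different exponents, each is therefore estimated at its own rate.

**Theorem 4.7 (Cost of adaptation).** *Consider any $(\varepsilon,\delta)$-DP estimator.*

*(a) Let $\beta<\beta'\le m$, with either $\gamma<\beta$ or $\gamma\ge\beta'$, and fix $\eta>0$. If the maximal MSE over $\mathcal P(\beta',\gamma)$ is at most $N^{-\eta}R_{\beta,\gamma}(1)^2$, then the maximal MSE over $\mathcal P(\beta,\gamma)$ is at least $cR_{\beta,\gamma}(\log N)^2$.*

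*(b) Let $1/m\le\beta_0<\beta_1\le m$. Suppose either that $\gamma>\beta_1$, or that $\gamma<\beta_0$ and $\gamma_*$ is an even integer. For every $2\le t\le\sqrt N$, there are $\beta\in[\beta_0,\beta_1]$ and $(p,\mu)\in\mathcal P(\beta,\gamma)$ with*

$$\Pr\big(D(\mu)>cR_{\beta,\gamma}(t+\log\log N)\big)>e^{-t}.$$

*The constants may also depend on $\eta$ in (a). In (b) they depend on $\beta_0,\beta_1$ in place of $\beta$.*

The hypothesis of (a) holds, for some $\eta$, for any estimator that is minimax over $\mathcal P(\beta',\gamma)$ up to powers of $\log N$. For $\delta=0$, both parts match Theorem 4.6. They also match it when $\delta\le1/n$ and $t=O(\log N)$, because then $\Lambda\ge\log N$. Both parts include nondegenerate modes with $\beta>2$.

## 5 Examples

Table 1 evaluates (2) for four classes. Only the first satisfies the assumptions of the earlier DP-GRAMS analyses.

| Typical member | $(\beta,\gamma)$ | Minimax MSE over the class |
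|---|---|---|
| Nondegenerate $C^3$ mode | $(3,2)$ | $n^{-4/(d+6)}+N^{-4/(d+3)}$ |
| Cusp, $p\propto e^{-\lVert x\rVert}$ | $(1,1)$ | $n^{-2/(d+2)}+N^{-2/(d+1)}$ |
| Flat top, $p\propto e^{-\lVert x\rVert^4}$ | $(7,4)$ | $n^{-4/(d+14)}+N^{-4/(d+7)}$ |
| Lipschitz, at least quadratic decay | $(1,2)$ | $(\log N/n)^{1/(d+2)}+N^{-1/(d+1)}$ |

Table 1: Sharp rates, all attained under pure privacy. Here $N=n\varepsilon$.

## 6 Conclusion

We have determined the minimax rate of private mode estimation for all smoothness and growth exponents, and have given a purely private adaptive estimator. Two questions about adaptation remain. Theorem 4.7 does not establish a cost on the diagonal $\gamma=\beta$, and its part (b) does not cover $\gamma\in(4,\beta)$ other than even integers.

Our results treat the dimension as fixed. The algorithms search a grid of $O(N^{2d})$ points and their constants grow quickly with $d$. We make no claim about their practical performance relative to DP-GRAMS.

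## References

Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. In *Algorithmic Learning Theory*.

Anonymous (2026). DP-GRAMS: Differentially private gradient ascent-based mean shift for mode estimation. Submission to AISTATS 2026.

Arias-Castro, E., Qiao, W., and Zheng, L. (2022). Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics*, 16(1):2774–2795.

Asi, H., Levy, D., and Duchi, J. (2021). Adapting to function difficulty and growth conditions in private optimization. arXiv:2108.02391.

Bhattacharjee, A. and Auddy, A. (2026). Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535.

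Cai, T. T., Chakraborty, A., and Vuursteen, L. (2025). The cost of adaptation under differential privacy: Optimal adaptive federated density estimation. arXiv:2512.14337.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407.

Geng, Q., Ding, W., Guo, R., and Kumar, S. (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*.

Har-Peled, S. and Mazumdar, S. (2004). On coresets for k-means and k-median clustering. In *STOC*.

Härdle, W., Kerkyacharian, G., Picard, D., and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. Springer.

Klemelä, J. (2005). Adaptive estimation of the mode of a multivariate density. *Journal of Nonparametric Statistics*, 17(1):83–105.

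Lalanne, C. and Gadat, S. (2024). Privately learning smooth distributions on the hypercube by projections. In *ICML*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *FOCS*.

Pacchiano, A., Jiang, H., and Jordan, M. I. (2021). Robustness guarantees for mode estimation with an application to bandits. In *AAAI*.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26(1):31–37.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105(489):375–389.

# Supplement

## A Privacy

**Proof of Lemma 1.** A record contributes to at most $(2S+1)^d$ coefficients $Y^\phi_{h,z}$, and to each by at most $A$. This bounds the sensitivity of the first vector.

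Next, $nh^d\hat p_h(x)=\sum_iK(x/h,X_i/h)$. Each summand is bounded by $(2S+1)^dA^2$ and vanishes when $\|x-X_i\|>2Sh$. Thus any maximum of $nh^d\hat p_h$ changes by at most $2(2S+1)^dA^2$ under a replacement. As $g\ge h$, the old and new records together affect at most $2(4S+2)^d$ sets $I_z$.

Finally, changing the count in $V_{h,z}$ by one changes $\sqrt{u_{h,z}V_{h,z}}$ by at most $1/2$, since $V_{h,z}\ge u_{h,z}$. So $T_h$ has sensitivity at most $2A+9A/2$. ∎

**Proof of Theorem 4.1.** Algorithm 1 post-processes a vector of $\ell_1$-sensitivity at most $\Delta$ plus independent $\mathrm{Lap}_\Lambda(b)$ noise. For neighboring data sets, the ratio of the two densities is at most $e^{\Delta/b}\le e^\varepsilon$ on the intersection of their supports. This settles $\delta=0$.

Let $\delta>0$, and let the coordinates shift by amounts $\Delta_z\ge0$ with $\sum_z\Delta_z\le\Delta$. To leave the other support, some $\xi_z$ must lie within $\Delta_z$ of a specified endpoint of $[-b\Lambda,b\Lambda]$. This has probability at most

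$$\sum_z\Delta_z\frac{e^{-\Lambda+\Delta/b}}{2b(1-e^{-\Lambda})}\le\frac{\varepsilon}{12}\cdot\frac{e^{1/6}}{1-e^{-1}}\cdot\frac\delta{e\varepsilon}\le\delta.$$

For Algorithm 3, consider the transcript of all mechanism outputs. A replaced record belongs to at most one block, and the conditional laws of the other two steps given their past are unchanged. Step 1 is $\varepsilon$-DP by the above.

In steps 2 and 3, all bandwidths are at most $s/(8S)$, so the computation for $x_0$ depends only on records in $B(x_0,s/2)$. These balls are disjoint, because points of $\mathcal I$ are more than $s$ apart. A replacement therefore affects at most two of the computations. Each consists of at most three $(\varepsilon/6)$-DP mechanisms, and composition gives the claim. ∎

## B Upper Bounds

### B.1 Preliminaries

Write

$$|f|_h(x)=|f(x)|+\mathbf 1\{\beta>1\}\,h\|\nabla f(x)\|,\qquad\sigma(h;u,v)=\sqrt{\frac u{nh^d}}+\frac u{nh^d}+\frac v{Nh^d}.$$

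For $q\ge1$ we have $\sigma(h;qu,qv)\le q\sigma(h;u,v)$. Also,

$$\sigma(h;u,v)\le Ch^\beta\quad\text{if}\quad cH(u,v)\le h\le1.\tag{5}$$

For $f\in\{\phi\}\cup\Psi$, compact support gives

$$\Big|\sum_za_zf(\cdot/h-z)\Big|_h(x)\le C\max\{|a_z|:\|x-hz\|\le Sh\}.\tag{6}$$

The indices in this maximum satisfy $w_h(hz,y)\le Cw_h(x,y)$.

**Lemma B.1 (Bias).** *If $B(x,2Sh)\subset B(\mu,\rho)$, then $|\mathbb E\hat p_h-p|_h(x)\le Ch^\beta$. If $B(hz,Sh)\subset B(\mu,\rho)$, then $|\mathbb EY^\psi_{h,z}|\le Cnh^{d+\beta}$ for $\psi\in\Psi$.*

*Proof.* Let $\Pi$ be the Taylor polynomial of $p$ at $x$, of degree $\ell<m$. Then $|p-\Pi|\le Ch^\beta$ on $B(x,2Sh)$. By polynomial reproduction, $\mathbb E\hat p_h-\Pi$ is an expansion in the functions $\phi(\cdot/h-z)$, with coefficients $h^{-d}\int\phi(x'/h-z)(p-\Pi)(x')\,dx'$. Apply (6), and note that $|p-\Pi|_h(x)=0$. For the second claim, subtract the Taylor polynomial at $hz$ and use the vanishing moments of $\psi$. ∎

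**Lemma B.2 (Concentration).** *Fix $h$, $y$ and $u\ge1$. With probability at least $1-e^{-u}$, for all $f\in\{\phi\}\cup\Psi$ and all $z$ with $B(hz,Sh)\subset B(\mu,\rho)$,*

$$|Y^f_{h,z}-\mathbb EY^f_{h,z}|\le8A\sqrt{u_{h,z}V_{h,z}},\qquad V_{h,z}\le C(nh^d+u_{h,z}).$$

*On this event, whenever $B(x,2Sh)\subset B(\mu,\rho)$,*

$$|\hat p_h-p|_h(x)\le C\{h^\beta+\sigma(h;u+w_h(x,y),0)\}.\tag{7}$$

*Proof.* Fix $z$ and abbreviate $u'=u_{h,z}$ and $V=V_{h,z}$. Let $n'$ be the number of records in $B(hz,Sh)$, and let $\pi\le Ch^d$ be the probability of that ball. By Bernstein's inequality, each of the bounds

$$|Y^f_{h,z}-\mathbb EY^f_{h,z}|\le2A(\sqrt{n\pi u'}+u'),\qquad|n'-n\pi|\le2(\sqrt{n\pi u'}+u')$$

fails with probability at most $2e^{-u'}$. By the choice of $\theta_d$, the sum of these probabilities over $f$ and $z$ is at most $e^{-u}$.

The second bound implies $|n'-n\pi|\le n\pi/2+4u'$. Hence $n\pi\le8V$ and $V\le C(nh^d+u')$. The first bound is then at most $2A(\sqrt8+1)\sqrt{u'V}\le8A\sqrt{u'V}$. Finally, (7) follows from (6) and Lemma B.1. ∎

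**Proof of Lemma 2.** Here $2\le\gamma<\beta$. Put $f(x)=p(\mu)-p(\mu+x)$, so that $f(0)=0$ and $\nabla f(0)=0$. Odd Taylor terms cancel in $f(x)+f(-x)$, giving

$$2\lambda\|x\|^\gamma\le f(x)+f(-x)\le x^\top\nabla^2f(0)x+C\|x\|^{\beta\wedge4}.$$

Choose a constant $r_0\le\rho$ with $Cr_0^{(\beta\wedge4)-\gamma}\le\lambda$. Taking $\|x\|=r_0$ shows that $\nabla^2f(0)\succeq\lambda r_0^{\gamma-2}I$. Thus

$$f(x)\ge\tfrac12\lambda r_0^{\gamma-2}\|x\|^2-C\|x\|^{\beta\wedge3}\ge c\|x\|^2$$

for $\|x\|$ at most some constant $r_1>0$. For $r_1\le\|x\|\le\rho$, use $f(x)\ge\lambda r_1^{\gamma-2}\|x\|^2$. ∎

Let $\mu'$ be a point of $\mathcal G$ nearest to $\mu$. If $h\ge cN^{-1/(d+\beta)}$, then

$$p(\mu)-p(\mu')\le CN^{-(\beta\wedge2)}\le Ch^\beta.\tag{8}$$

We also use the following implication, valid for fixed $\alpha>0$ and all $q\ge1$:

$$x^\alpha\le Cq\log(e+x)\quad\Longrightarrow\quad x\le C'q^{2/\alpha}.\tag{9}$$

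It holds because $\log(e+x)\le Cx^{\alpha/2}$ for $x\ge1$. Put $a=2+2/\beta$.

**Lemma B.3 (Stability of the maximizer).** *Let $\gamma\le\beta$, $q\ge1$ and $cN^{-1/(d+\beta)}\le h\le1$. Let $U'\subset B(\mu,\rho)$ be convex and contain $\mu'$. Suppose a $C^1$ function $f$ satisfies $|f-p|_h(x)\le Cqh^\beta w_h(x,\mu)$ on $U'$. Then any maximizer $\hat x$ of $f$ over $\mathcal G\cap U'$ satisfies $\|\hat x-\mu\|\le Cq^ah^\kappa$.*

*Proof.* Put $r=\|\hat x-\mu\|$, so that $\|\mu'-\mu\|\le r\le1$. Since $f(\hat x)\ge f(\mu')$,

$$p(\mu)-p(\hat x)\le p(\mu)-p(\mu')+(f-p)(\hat x)-(f-p)(\mu').\tag{10}$$

By (8), $\lambda r^\beta\le\lambda r^\gamma\le Cqh^\beta\log(e+r/h)$. So (9) gives $r\le Cq^{2/\beta}h$, which settles $\gamma=\beta$.

If $\gamma<\beta$, then $\beta>2$. The segment from $\mu'$ to $\hat x$ lies in $U'\cap B(\mu,r)$ and has length at most $2r$. On it $w_h(\cdot,\mu)\le Cq$, so $\|\nabla(f-p)\|\le Cq^2h^{\beta-1}$. Now (10) and Lemma 2 give

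$$cr^{\gamma_*}\le CN^{-2}+Cq^2h^{\beta-1}r.$$

Therefore $r\le CN^{-2/\gamma_*}+Cq^2h^\kappa$. Since $\gamma_*\ge2$ and $h^{\beta-1}\ge c/N$, we have $N^{-2/\gamma_*}\le N^{-1/(\gamma_*-1)}\le Ch^\kappa$. ∎

### B.2 Proof of Theorem 4.2

The bandwidth satisfies $N^{-1/(d+\beta)}/2\le h\le N^{-c}$. For $q\ge1$, let $\mathcal A_q$ be the event of Lemma B.2 with $y=\mu$ and $u=qt$. Fix data in $\mathcal A_1\cup\mathcal A_q$. Let $\hat x$ be the maximizer of $\tilde p$ over $\mathcal G\cap B(\mu,\rho/2)$.

Set $g=h$ when there is no pooling. By a union bound, with probability at least $1-e^{-qv}$, all $z$ satisfy

$$|\xi_z|\le b\big\{(qv+\theta_dw_g(gz,\mu))\wedge\Lambda\big\}\le Cbq(v\wedge\Lambda)\,w_g(gz,\mu).$$

By (5), this implies

$$|\xi_z|/(nh^d)\le Cqh^\beta w_g(gz,\mu).\tag{11}$$

*Case $\gamma\le\beta$.* Equations (5), (6), (7) and (11) give $|\tilde p-p|_h(x)\le Cqh^\beta w_h(x,\mu)$ on $B(\mu,\rho/2)$. Lemma B.3 gives $\|\hat x-\mu\|\le Cq^ah^\kappa$.

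*Case $\gamma>\beta$.* On $B(\mu,3\rho/4)$ we have $w_h(\cdot,\mu)\le C\log N$. As $\bar t=t+\log N$, equations (5) and (7) give $|\hat p_h-p|\le Cqh^\beta$ there.

Let $\hat x\in I_z$ and $\mu'\in I_{z'}$. Let $x^*$ maximize $\hat p_h$ over $I_z$, and put $r=\|x^*-\mu\|$. The inequality $\tilde p(\hat x)\ge\tilde p(\mu')$ implies

$$\hat p_h(x^*)+\frac{\xi_z}{nh^d}\ge\hat p_h(\mu')+\frac{\xi_{z'}}{nh^d}.$$

Using (8), (11) and $h^\beta=g^\gamma$, we get $\lambda r^\gamma\le Cqg^\gamma\log(e+r/g)$. By (9), $r\le Cq^{2/\gamma}g$. Hence $\|\hat x-\mu\|\le r+\sqrt d\,g\le Cq^ah^\kappa$.

*Conclusion.* If $\|\hat x-\mu\|\le\rho/4$, then $B(\hat x,s)\subset B(\mu,\rho/2)$, so $\hat x\in\hat{\mathcal M}$. Thus in all cases $D(\mu)\wedge1\le4\|\hat x-\mu\|/\rho$. We have shown that

$$\Pr\big(D(\mu)\wedge1>Cq^ah^\kappa\mid\mathcal X\big)\le e^{-qv}\quad\text{on }\mathcal A_1\cup\mathcal A_q.\tag{12}$$

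Taking $q=1$ gives the tail bound in the theorem.

On $\mathcal A_1$, (12) holds for every $q\ge1$. Unconditionally, the same event has probability at most $2e^{-q}$. Integrating over $q$ gives both second-moment bounds for $D(\mu)\wedge1$.

To remove the truncation, note that $\hat{\mathcal M}$ is nonempty, so $D(\mu)\le2N$. Taking $q=N^{c'}$ with $c'$ small shows that $D(\mu)\ge1$ has probability at most $2\exp(-N^{c'})$, both conditionally on data in $\mathcal A_1$ and unconditionally. Its contribution to the second moment is at most $N^{-2}\le Ch^{2\kappa}$. ∎

### B.3 Proof of Proposition 4.5

A uniformly continuous density is bounded and vanishes at infinity. The proof of Lemma B.1, with a constant in place of the Taylor polynomial, shows that the bias tends to zero uniformly.

The concentration part of Lemma B.2 uses only boundedness of $p$. Apply it on $B(0,N)$ with $u=\log N$ and $y=0$, and apply the same union bound to the noise. With probability tending to one, the random error is at most $C\sigma(h;\log N,\log N)$. This tends to zero for $h=h_0$, and also for the bandwidth of Theorem 4.2, where it is at most $Ch^\beta\log N$. Pooling adds at most the modulus of continuity of $p$ at $\sqrt d\,g$. Hence $\max_{\mathcal G}|\tilde p-p|\to0$ in probability.

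The set $F=\{x:p(x)\ge\tau/2,\ \min_j\|x-\mu_j\|\ge s/2\}$ is compact and contains no local maximum. The continuous function $x\mapsto\max_{B(x,s/2)}p-p(x)$ is therefore bounded away from zero on $F$. With probability tending to one, no point of $F$ is output, and every output point with $p<\tau/2$ is discarded.

The remaining points lie in the open balls of radius $s/2$ around the $\mu_j$, and each ball holds at most one output point. Finally, by Assumption 2, the maximizer of $\tilde p$ over $\mathcal G\cap B(\mu_j,\rho/2)$ converges to $\mu_j$ in probability. With probability tending to one it is output and retained. ∎

### B.4 Proof of Theorem 4.6

Using blocks of size $\lfloor n/3\rfloor$ changes only constants. Let $h_*(u,v)$ be the largest dyadic bandwidth not exceeding $c_0H(u,v)$, where the small constant $c_0$ is fixed in the next proof.

**Lemma B.4 (Bandwidth selection).** *Fix $x_0$ with $\|x_0-\mu\|\le s/8$, an anchor $y$, and $1\le v\le u\le2\sqrt N$. With probability at least $1-Ce^{-v}\log N$, the output $\hat h$ of Algorithm 2 satisfies $\hat h\ge h_*=h_*(u,v)$, and for every dyadic $h\in[h_*,\hat h]$ and every $x\in U$,*

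$$|\hat p_{\hat h}-p|_h(x)\le C\{h^\beta+\sigma(h;u+w_h(x,y),v)\}.\tag{13}$$

*Proof.* For large $N$ we have $h_*\in\mathcal H$, and $|\mathcal H|\le C\log N$. All the relevant supports lie in $B(x_0,s/2)\subset B(\mu,\rho)$.

With the stated probability, Lemma B.2 holds for every $h\in\mathcal H$, and the AboveThreshold noise satisfies $|\nu|\le2bv$ and $|\nu_h|\le4bv$ for every $h$. On this event, the algorithm does not halt at a level with $T_h<bv$. Every level that it passes has $T_h\le13bv$.

By Lemmas B.1 and B.2, and since $u_{h,z}V_{h,z}\ge unh^d$,

$$T_h\le Cnh^{d+\beta}-\sqrt{unh^d}.$$

If $h\le h_*$, then $h\le2c_0(u/n)^{1/(d+2\beta)}$ or $h\le2c_0(v/N)^{1/(d+\beta)}$. For $c_0$ small, the first alternative gives $T_h\le0$ and the second gives $T_h<bv$. Hence $\hat h\ge h_*$.

Every level $h'\in\mathcal H$ with $h'\le\hat h$ was passed. So, for $z\in Z_{h'}$,

$$|Y^\psi_{h',z}|\le C\big(v/\varepsilon+\sqrt{u_{h',z}\,nh'^d}+u_{h',z}\big).$$

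For $h'=2^ih\le\hat h$ and $x\in U$, equations (3) and (6) now give

$$|\hat p_{h'/2}-\hat p_{h'}|_h(x)\le C\sigma(h';u+w_{h'}(x,y),v)\le C2^{-id/2}\sigma(h;u+w_h(x,y),v).$$

Sum over $i\ge1$ and add (7). ∎

We analyze the three steps of Algorithm 3 in turn, each conditionally on the earlier ones. The blocks are independent, so $x_0$ and $y$ are fixed when Lemma B.4 is applied. The events used below fail with total probability at most $Ce^{-v}\log N\le e^{-t}$.

*Step 1.* Apply (7) with level $v$, and a union bound to the noise. On $B(\mu,\rho/2)$ this gives

$$|\tilde p-p|\le C\{h_0^\beta+\sigma(h_0;\sqrt N,\sqrt N)\}\le N^{-c}.$$

By Assumption 2 and the first inequality of (8), the maximizer $x_0$ of $\tilde p$ over $\mathcal G\cap B(\mu,\rho/2)$ is within $N^{-c'}\le s/8$ of $\mu$. It therefore belongs to $\mathcal I$, and $\mu'\in U$. We follow this $x_0$ from now on.

*Step 2.* Put $h_1=h_*(u,v)$ and $r_1=h_1^{\beta/\gamma}$. On $U$ we have $w_{h_1}(\cdot,x_0)\le C\log N\le Cu$. Lemma B.4 and (5) give $\hat h\ge h_1$ and $\sup_U|\hat p_{\hat h}-p|\le Ch_1^\beta$.

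The first exponential mechanism has at most $CN^d$ candidates, so

$$p(\mu)-p(y_0)\le Ch_1^\beta+C\frac{v+\log N}{Nh_1^d}\le Ch_1^\beta\log N.$$

Since $\gamma\ge1/m$, it follows that $\|y_0-\mu\|\le Cr_1W$.

For the second mechanism, the logarithm of the number of cells is at most $Cv$. The chosen cell thus contains a point $x$ with

$$p(\mu)-p(x)\le Ch_1^\beta+Cv/(Nh_1^d)\le Ch_1^\beta.$$

Hence $\|x-\mu\|\le Cr_1$. By (4), $\|y-x\|\le\|x-y_0\|/W\le Cr_1$. As $y$ is a grid point, $\|\mu'-\mu\|\le\|y-\mu\|$. So, for a constant $C_1\ge1$,

$$\max\{\|y-\mu\|,\|y-\mu'\|\}\le C_1r_1.\tag{14}$$

*Step 3.* Put $h_2=h_*(v,v)\le h_1$ and $U'=U\cap B(y,W\hat h')$, and let $\hat x$ be the final maximizer. At most $CW^d$ noise variables affect $\tilde p$ on $U'$. With probability at least $1-e^{-v}$, all of them are at most $Cv/\varepsilon$ in absolute value. Together with Lemma B.4, this shows that $\hat h'\ge h_2$ and

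$$|\tilde p-p|_h(x)\le C\{h^\beta+\sigma(h;v+w_h(x,y),v)\}\tag{15}$$

for all $x\in U'$ and all dyadic $h\in[h_2,\hat h']$.

Suppose first that $\gamma\le\beta$. Then $r_1\le h_1\le Ch_2\log N$. Since $W\ge(\log N)^2$, (14) shows that $\mu'\in U'$. It also gives

$$w_{h_2}(x,y)\le w_{h_2}(x,\mu)+\log(1+\|y-\mu\|/h_2)\le Cv\,w_{h_2}(x,\mu).$$

So (15) at $h=h_2$ yields $|\tilde p-p|_{h_2}(x)\le Ch_2^\beta w_{h_2}(x,\mu)$ on $U'$. Lemma B.3 gives $\|\hat x-\mu\|\le Ch_2^\kappa$.

Suppose now that $\gamma>\beta$. If $W\hat h'\le C_1r_1$, then $\|\hat x-\mu\|\le2C_1r_1$ by (14). Otherwise $\mu'\in U'$. In that case also $\hat h'\ge h_1$, because $r_1/h_1\ge N^c\ge W$. Then (15) at $h=h_1$ gives $|\tilde p-p|\le Ch_1^\beta$ on $U'$. By (8) and (10), $\|\hat x-\mu\|\le Cr_1=Ch_1^\kappa$.

In both cases the bound is at most $CR^0_{\beta,\gamma}(t+\log\log N)$. For the MSE, take $t=4\log N$ and use $D(\mu)\le2N$ and $R^0_{\beta,\gamma}(\log N)\ge1/N$. ∎

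## C Lower Bounds

We use two-point and mixture arguments (Tsybakov, 2009) and the coupling method for private estimators (Acharya et al., 2021). Theorem 4.7(a) follows the pattern of Lepski (1990) and Brown and Low (1996).

### C.1 Hard Instances

Let $\omega:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$ and zero outside $B(0,2)$. For small $h>0$, not necessarily dyadic, put $r=h^\kappa$ and $y=re_1$. We construct functions $f_0$ and $f_y$ with

$$f_\mu(x)-f_\mu(\mu)\ge c\|x-\mu\|^\gamma\quad\text{for }x\in B(\mu,1),\ \mu\in\{0,y\}.\tag{16}$$

In each case $f_y-f_0$ is a translate of $h^\beta G(\cdot/h)$, where $G$ is supported in $B(0,2)$ and has bounded $\beta$-Hölder norm. The difference $f_y-f_0$ then has bounded $\beta$-Hölder norm as well.

**Case I: $\gamma\ge\beta$.** Here $h\le r$ and $r^\gamma=h^\beta$. In this case we allow any $y\in[r/2,r]e_1$. With $\omega_y=\omega((x-y)/h)$, set

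$$f_0(x)=\|x\|^\gamma,\qquad f_y(x)=(1-\omega_y)f_0(x)+\omega_yh^\beta\big(\|(x-y)/h\|^\gamma-1\big).$$

Then $G(\zeta)=\omega(\zeta)\big(\|\zeta\|^\gamma-1-\|y/r+h\zeta/r\|^\gamma\big)$. Its norm is bounded because $\|\cdot\|^\gamma$ is $\gamma$-Hölder on bounded sets and $h/r\le1$. Property (16) is clear for $f_0$, and

$$f_y(x)-f_y(y)=(1-\omega_y)(\|x\|^\gamma+r^\gamma)+\omega_y(r/h)^\gamma\|x-y\|^\gamma\ge2^{-\gamma}\|x-y\|^\gamma.$$

**Case II: $\gamma<\beta$ and $\gamma_*$ is an even integer.** Here $r\le h$ and $r^{\gamma_*-1}=h^{\beta-1}$. With $\omega_0=\omega(x/h)$, set

$$f_0(x)=\|x\|^{\gamma_*},\qquad f_y(x)=f_0(x)-\gamma_*r^{\gamma_*-1}x_1\omega_0.$$

Then $G(\zeta)=-\gamma_*\zeta_1\omega(\zeta)$, and $f_y(x)-f_y(y)$ equals

$$(1-\omega_0)\big(\|x\|^{\gamma_*}+(\gamma_*-1)r^{\gamma_*}\big)+\omega_0\big(f_0(x)-f_0(y)-\langle\nabla f_0(y),x-y\rangle\big).$$

Both bracketed quantities are at least $c\|x-y\|^{\gamma_*}$. For the second, use Taylor's formula with integral remainder and $\nabla^2f_0(x')\succeq\gamma_*\|x'\|^{\gamma_*-2}I$. At least three quarters of the segment from $y$ to $x$ has norm at least $\|x-y\|/8$, which gives the bound. Since $\gamma_*\le\gamma$, (16) follows.

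**Case III: $4<\gamma<\beta$ and $\gamma$ is not an even integer.** Now $\|x\|^\gamma$ is not smooth enough, so we use a polynomial with two wells. Again $r\le h$ and $r^{\gamma-1}=h^{\beta-1}$. Set

$$f_0(x)=\|x\|^2\big(\|x-y\|^2+r^{\gamma-2}\big),\qquad f_y(x)=f_0(x)-2r^{\gamma-1}x_1\omega_0.$$

Then $G(\zeta)=-2\zeta_1\omega(\zeta)$. If $\|x\|\le2r$, then $r^{\gamma-2}\ge c\|x\|^{\gamma-2}$. If $2r\le\|x\|\le1$, then $\|x-y\|^2\ge\|x\|^2/4\ge\|x\|^{\gamma-2}/4$. This proves (16) for $f_0$. Moreover,

$$\begin{aligned}f_y(x)-f_y(y)&=\|x\|^2\|x-y\|^2+r^{\gamma-2}\big[(1-\omega_0)(\|x\|^2+r^2)+\omega_0\|x-y\|^2\big]\\&\ge\tfrac12\|x-y\|^2\big(\|x\|^2+r^{\gamma-2}\big).\end{aligned}$$

The same argument with $0$ and $y$ exchanged proves (16) for $f_y$.

**Densities.** Choose a constant $A_0$ with $|f_0|,|f_y|\le A_0/2$ on $B(0,2)$. For $\mu\in\{0,y\}$, define

$$p_\mu=\frac{A_0-f_\mu}{3A_0\operatorname{vol}B(0,2)}\quad\text{on }B(0,2).$$

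Spread the remaining mass, which is at least $1/2$, uniformly on $[3,4]^d$. For suitable $L_0$ and $\lambda_0$, both $(p_0,0)$ and $(p_y,y)$ lie in $\mathcal P(\beta,\gamma)$. As $p_0\ge c$ on the common support,

$$\|p_y-p_0\|_1\le Ch^{d+\beta},\qquad\chi^2(p_y,p_0)\le Ch^{d+2\beta}.\tag{17}$$

We record three further properties of the construction.

- The pair $(p_0,0)$ also lies in $\mathcal P(\beta',\gamma)$ for $\beta\le\beta'\le m$, provided $\beta'\le\gamma$ in Case I.
- Within Case I, and within Case II, $p_0$ can be taken independent of $h$ and $\beta$.
- For fixed $\gamma$, all constants are uniform in $\beta\in[1/m,m]$ within each case. Indeed, $f_0$ and $G$ are bounded in the Hölder norm of order $\gamma\wedge m$ in Case I, and of order $m$ otherwise.

Fix an $(\varepsilon,\delta)$-DP estimator, and let $\mathbb P_\mu$ be the law of its output under $p_\mu$. Define $E_\mu=\{D(\mu)\le r/5\}$. In all uses below, $r\le N^{-c}$, so $B(0,2r)$ contains at most one output point. Hence $E_0$ and $E_y$ are disjoint.

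**Lemma C.1 (Change of measure).** *For each $\eta\in(0,1/12]$ there is $c_\eta>0$ with the following property. If $1\le u\le\sqrt N$ and $h=c_\eta H(u,u\wedge\Lambda)$, then every event $E$ with $\mathbb P_y(E)\ge3/4$ has $\mathbb P_0(E)\ge e^{-\eta u}/4$.*

*Proof.* Suppose the first term of $H$ is the larger. For $c_\eta$ small, (17) gives $n\chi^2(p_y,p_0)\le\eta u$. By Cauchy–Schwarz, $\mathbb P_y(E)^2\le e^{\eta u}\mathbb P_0(E)$, which suffices.

Suppose the second term is the larger, and put $k_0=\eta(u\wedge\Lambda)/\varepsilon$. Couple the two samples record by record, using maximal couplings. For $c_\eta$ small, (17) shows that the expected number of differing records is at most $k_0/4$. So at most $k_0$ records differ, with probability at least $3/4$.

For such a pair of data sets, iterating Definition 2.1 gives a multiplicative factor $e^{k_0\varepsilon}\le e^{\eta u}$. The additive term is zero if $\delta=0$. Otherwise it is at most

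$$\frac\delta\varepsilon(e^{k_0\varepsilon}-1)\le e^{1-\Lambda}(e^{\eta\Lambda}-1)\le e\eta\le\frac14,$$

where we used $e^{\eta\Lambda}-1\le\eta(e^\Lambda-1)$. Therefore $3/4\le\mathbb P_y(E)\le1/2+e^{\eta u}\mathbb P_0(E)$. ∎

### C.2 Proof of Theorem 4.3

Apply Lemma C.1 with $u=t$ and $\eta=1/12$. If $\mathbb P_y(E_y)\ge1-e^{-t}$, then

$$\mathbb P_0(E_0^c)\ge\mathbb P_0(E_y)\ge e^{-t/12}/4>e^{-t},$$

since $t\ge2$. This proves the bound with $H(t,t\wedge\Lambda)^\kappa$ in place of $R_{\beta,\gamma}(t)$, and so settles $\gamma\le\beta$.

For $\gamma>\beta$, it remains to prove the bound with $(\log N/n)^{\kappa/(d+2\beta)}$. Take $h=(c_2\log N/n)^{1/(d+2\beta)}$ with $c_2\le1$. Choose $J\asymp r/h$ points $y_i\in[r/2,r]e_1$ spaced $5h$ apart. Since $r/h=h^{-(1-\beta/\gamma)}$ and $n\ge N$, we have $J\ge N^{c_1}$, with $c_1>0$ independent of $c_2$.

Let $I_{ij}=\int(p_{y_i}-p_0)(p_{y_j}-p_0)/p_0$. Then $I_{ii}\le Ch^{d+2\beta}$. For $i\ne j$ only the cube $[3,4]^d$ contributes, so $|I_{ij}|\le Ch^{2d+2\beta}$. Hence

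$$1+\chi^2\Big(\frac1J\sum_ip_{y_i}^{\otimes n},\,p_0^{\otimes n}\Big)=\frac1{J^2}\sum_{i,j}(1+I_{ij})^n\le e^{Ch^d\log N}+N^{Cc_2-c_1}.$$

For $c_2$ small, the right side tends to $1$. If $\mathbb P_{y_i}(E_{y_i})\ge1-e^{-t}$ for all $i$, then

$$\mathbb P_0(E_0^c)\ge\mathbb P_0\Big(\bigcup_iE_{y_i}\Big)\ge3/4-o(1)>e^{-t}.$$

This proves the tail bound. The MSE bound follows by taking $t=2$. ∎

### C.3 Proof of Corollary 4.4

The upper bound is Theorem 4.2 with a union bound over $k\le n$ modes.

For the converse, suppose $\mathbb E[D(\mu)^2\mid\mathcal X]\le\vartheta^2$ with probability at least $1-1/n$, for every member of the class. Then $\Pr(D(\mu)>3\vartheta)\le1/9+1/n\le e^{-2}$. Theorem 4.3 gives $\vartheta\ge cN^{-\kappa/(d+\beta)}$.

Next take $h=(c\log n/n)^{1/(d+2\beta)}$, with $c$ so small that $(1+\chi^2(p_y,p_0))^n\le\sqrt n$. Suppose $\vartheta\le r/15$. By Markov's inequality, the set of samples $\{\mathcal X:\Pr(E_y\mid\mathcal X)>1/2\}$ has probability at least $1-1/n$ under $p_y$, and at most $1/n$ under $p_0$. Cauchy–Schwarz then gives $(1-1/n)^2\le n^{-1/2}$, which is false. Hence $\vartheta\ge c(\log n/n)^{\kappa/(d+2\beta)}$. ∎

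### C.4 Proof of Theorem 4.7

*(a)* Apply Lemma C.1 with $u=\log N$ and with $\min(\eta/2,1/12)$ in place of $\eta$. Then $r\asymp R_{\beta,\gamma}(\log N)\ge R_{\beta,\gamma}(1)$. Since $(p_0,0)\in\mathcal P(\beta',\gamma)$, Markov's inequality gives

$$\mathbb P_0(E_y)\le\mathbb P_0(E_0^c)\le CN^{-\eta}<N^{-\eta/2}/4.$$

The lemma forces $\mathbb P_y(E_y)<3/4$. So the MSE at $(p_y,y)$ is at least $r^2/100$.

*(b)* The hypotheses place the whole interval $[\beta_0,\beta_1]$ in Case I or in Case II, so one density $p_0$ serves for all its points. Put $v=\log\log N$ and $J=\lceil\sqrt{\log N}\rceil$. Let $\beta^{(1)}<\dots<\beta^{(J)}$ be equally spaced from $\beta_0$ to $\beta_1$.

For each $\beta^{(i)}$, take the instance of Lemma C.1 with $u=v$ and $\eta=1/12$. Its mode is $y_i=r_ie_1$, where

$$r_i\asymp\Big(\frac vn\Big)^{\kappa_i/(d+2\beta^{(i)})}+\Big(\frac{v\wedge\Lambda}N\Big)^{\kappa_i/(d+\beta^{(i)})}$$

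and $\kappa_i$ is the exponent for $(\beta^{(i)},\gamma)$. Both bases are at most $N^{-1/2}$. Both exponents increase by at least $c/J$ from one index to the next. Thus $r_{i+1}/r_i\le Ce^{-c\sqrt{\log N}}\le1/4$.

The balls $B(y_i,r_i/5)$ are therefore disjoint, and together they contain at most one output point. So the events $E_i=\{D(y_i)\le r_i/5\}$ are disjoint. If $\mathbb P_{y_i}(E_i)\ge3/4$ for every $i$, Lemma C.1 would give

$$1\ge\sum_i\mathbb P_0(E_i)\ge\tfrac14(\log N)^{1/2-1/12},$$

which is false for large $N$. Hence, for some $i$, the error at $(p_{y_i},y_i)$ exceeds $r_i/5$ with probability more than $1/4>e^{-t}$.

For $\beta=\beta^{(i)}$ we have $R_{\beta,\gamma}(t+v)\le C\max\{r_i,R_{\beta,\gamma}(t)\}$. If $r_i$ is the larger, this instance proves the claim. Otherwise Theorem 4.3 does. Its constants are uniform over $[\beta_0,\beta_1]$, because the construction is uniform and $|\gamma-\beta|$ is bounded away from zero. ∎
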